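# The Price of Positivity: Optimal Sparse Representations of Nonnegative Functions via Mirror Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent learns a positive function by storing its image under a mirror map, usually its logarithm, as a sparse kernel expansion. We determine how many kernel centers this requires. The target is a $\beta$-Hölder Poisson intensity in $d$ dimensions that may vanish, and accuracy is measured by excess negative log-likelihood. For Matérn kernels and the entropic map, the best worst-case accuracy with $M$ centers has exact order $M^{-\min\{\beta,3\}/d}$ when the centers are fixed in advance, and $M^{-\min\{\beta/d,\,3/(d-1)\}}$ when they are learned. Smoothness beyond $3$, respectively $3d/(d-1)$, is therefore wasted. No positivity-preserving mirror map with concave gradient removes these barriers. We then show that a one-pass method, which grows a dictionary from counts and runs a projected Quasi-Newton iteration on it, attains the optimal accuracy for its model order. Up to the threshold, its risk is also within a logarithmic factor of the minimax rate $n^{-\beta/(\beta+d)}$. The analysis needs neither a Polyak–Łojasiewicz inequality nor a lower bound on the intensity.

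## I. Introduction

Intensities, densities and class probabilities must be estimated by nonnegative functions. Pseudo-mirror descent [2] meets this requirement without explicit constraints: it updates a dual function $z$ in a Reproducing Kernel Hilbert Space (RKHS) and reports $e^z$. Chakraborty, Rajawat and Koppel [1] combined this idea with dictionary compression [3] and Quasi-Newton updates. Their goal was to trade the accuracy of $e^z$ against its model order, the number of kernel centers in $z$.

The guarantees in [1] leave the true tradeoff open. They assume a Polyak–Łojasiewicz inequality, smoothness in the dual variable and uniform alignment of pseudo-gradients, and they give convergence to a neighborhood of the optimum. There is no lower bound on the model order. Their experiments also suggest that a learned dictionary can beat a fixed grid, which their theory does not address.

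The difficulty lies in the zeros of the target $f$. If $f$ is bounded away from zero, then $\log f$ is as smooth as $f$, and any uniformly accurate estimate is positive anyway. Positivity matters when $f$ comes close to zero, and then $\log f$ need not belong to the RKHS. We solve the problem in this regime. Specifically, we:

1. prove upper bounds for fixed and learned dictionaries over all nonnegative Hölder functions, with no logarithmic loss and no condition on the zero set (Theorem 1);
2. prove matching lower bounds for arbitrary centers, arbitrary weights and every barrier mirror map with concave gradient (Theorem 2), so that learning the dictionary improves the rate exactly when $\beta>3$;
3. attain both tradeoffs in one pass over the data, and obtain minimax rates up to a logarithm (Theorem 3 and Corollary 4);
4. extend the barrier at smoothness three to Gaussian grids and Fourier bases, which gives the exact worst-case rate of the maximum entropy moment method for targets with zeros (Appendix E).

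The main tool is a packing inequality for the cubes on which a smooth nonnegative function varies by a constant factor (Lemma 1).

**Additional Context.** Rates for exponential families and log-splines go back to [4], [5]. These works and their successors [6], [7] assume regularity of the logarithm of the target. Birgé [8] showed that the minimax Hellinger rate changes when zeros are allowed. Deep networks have been analyzed for vanishing class probabilities and intensities [9], [10]; those results do not concern kernel model order. Sum-of-squares models [11] impose positivity differently, and the smoothness of roots under flatness conditions is studied in [12]. The closest classical analogue of our barrier is the saturation of positive linear operators at order two [13].

Our stopping-time decomposition is in the spirit of Fefferman and Phong [14], and Lemma 1 is related to the higher-order Glaeser inequalities of Ghisi and Gobbino [15]. Lemma 2, and the idea of giving each local piece its own budget of centers, follow DeVore and Ron [16]. The optimization argument is that of the Online Newton Step [17] under a stochastic exp-concavity condition, as in [18]. To our knowledge, the two thresholds and the matching bounds are new.

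## II. Problem Formulation

**Notation.** Functions on the torus $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. Unmarked integrals are over $\mathbb T^d$. For a point, $|x|$ is the maximum norm; for a cube, $|Q|$ is its volume; for a finite set, it is the cardinality. Constants $c,C,C_i$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $d,\beta,L,s$ below and, in lower bounds, on the mirror map.

Fix $\beta,L>0$ and put $m=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ consist of the nonnegative periodic functions whose derivatives of order at most $m$ are bounded by $L$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$. For $\gamma\le\beta$ we have $\mathcal F_\beta\subset\mathcal F_\gamma$ after enlarging $L$.

We observe independent Poisson processes $\Pi_1,\dots,\Pi_n$ with intensity $f\in\mathcal F_\beta$, one at a time. A positive function $g$ incurs the loss $\int g-\sum_{x\in\Pi_t}\log g(x)$. Its excess risk is

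$$D(f\|g)=\int\Big(f\log\frac fg-f+g\Big).$$

We use the standard inequalities

$$H^2(f,g):=\int(\sqrt f-\sqrt g)^2\le D(f\|g)\le\int\frac{(f-g)^2}{g}.\tag{1}$$

Let $s>d/2$ be an integer. The Matérn function $\Phi$ has Fourier transform $(1+\|\xi\|_2^2)^{-s}$, so $(1-\Delta)^s\Phi=\delta_0$. Our kernel is $\kappa(x,y)=\sum_{k\in\mathbb Z^d}\Phi(x-y+k)$. A dictionary is a finite set $\mathcal D\subset\mathbb T^d$, and $V_{\mathcal D}=\operatorname{span}\{\kappa(y,\cdot):y\in\mathcal D\}$.

### A. Mirror Maps and Model Order

A mirror map $\int\psi(g)$ has dual variable $z=\phi(g)$, where $\phi=\psi'$ acts pointwise. Three examples are:

- *entropy*, $\phi(t)=\log t$, which is the choice in [1], [2];
- *Burg entropy*, $\phi(t)=-1/t$;
- *softplus*, $\phi(t)=\log(e^t-1)$.

Whatever its update and compression rules, a method with dictionary $\mathcal D$ reports a positive $g$ with $\phi(g)\in V_{\mathcal D}$. The best accuracies at model order $M$ are thus

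$$\mathcal E^{\rm fix}_M=\inf_{|\mathcal D|\le M}\ \sup_{f\in\mathcal F_\beta}\ \inf_{\phi(g)\in V_{\mathcal D}}D(f\|g),\qquad
\mathcal E^{\rm lrn}_M=\sup_{f\in\mathcal F_\beta}\ \inf_{|\mathcal D|\le M}\ \inf_{\phi(g)\in V_{\mathcal D}}D(f\|g).$$

We call these the *fixed* and *learned* modes, and write $\mathcal E_M$ for either. Set

$$\beta_\star=\begin{cases}3&\text{fixed mode},\\ 3d/(d-1)&\text{learned mode},\end{cases}\qquad p=\frac d{\beta+d},$$

with $\beta_\star=\infty$ in the learned mode when $d=1$.

**Example 1.** The following heuristic explains the thresholds. The logarithm of $\sin^2(\pi x_1)$ is singular on a hyperplane. An expansion of resolution $h$ misses a slab of width $h$, whose mass is of order $h^3$. This resolution costs $h^{-d}$ centers if the hyperplane is unknown, and $h^{1-d}$ if it is known. The substance of Theorem 1 is that no arrangement of zeros and near-zeros makes the error exceed the larger of this cost and $M^{-\beta/d}$.

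## III. Dictionary Selection

All cubes are dyadic cubes of $\mathbb R^d$. A cube $Q$ of level $j\ge0$ has side $\ell_Q=2^{-j}$ and center $x_Q$. Write $\lambda Q$ for its concentric dilate, $Q^*=6Q$, and $\rho_Q(x)=1+|x-x_Q|/\ell_Q$. Define the local height and size

$$G(x,r)=r^\beta+\max_{|y-x|\le3r}f(y),\qquad
S(x,r)=\begin{cases}r^{d+\beta}&\text{fixed mode},\\ r^dG(x,r)&\text{learned mode},\end{cases}$$

and put $G_Q=G(x_Q,\ell_Q)$ and $S_Q=S(x_Q,\ell_Q)$.

A cube is *rough* if it has level zero or $\min_{Q^*}f\le G_Q/4$, and *flat* otherwise. It is *weakly rough* if it has level zero or $\min_{Q^*}f\le3G_Q/4$.

**The ideal dictionary.** Fix a budget $\tau\in(0,1/2]$. For $\sigma\ge\tau$, let $h(Q,\sigma)$ be the largest power of two not exceeding $\ell_Q(\tau/\sigma)^{3p/(4d)}$. Define the patch

$$\mathcal P(Q,\sigma)=h(Q,\sigma)\mathbb Z^d\cap\Lambda Q\pmod{\mathbb Z^d},$$

where $\Lambda$ is the constant of Lemma 2. Patches increase with $\sigma$, and

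$$|\mathcal P(Q,\sigma)|\lesssim(\sigma/\tau)^{3p/4}.\tag{2}$$

Let $\mathcal D_\tau$ be the union of $\mathcal P(Q,S_Q)$ over the rough cubes with $S_Q>\tau$.

In the fixed mode, $\mathcal D_\tau$ lies in the uniform grid $\mathcal U_\tau$ whose mesh is the largest power of two not exceeding $\tau^{1/(\beta+d)}$. This grid does not depend on $f$, and $|\mathcal U_\tau|\lesssim\tau^{-p}$.

**Learning the dictionary.** In the learned mode, $\mathcal D_\tau$ depends only on local values of $f$ up to constant factors, which can be estimated by counting.

> **Algorithm 1: Dictionary Growth from Counts**
>
> **Require:** budget $\tau$; constants $\nu,C_3$; $J=\lceil\log_2n\rceil$; $n_0=\lfloor n/(2J)\rfloor$.
>
> **Initialize:** retain $Q_0=[0,1)^d$ and set $\mathcal D=\mathcal P(Q_0,1+L)$.
>
> **For** $j=1,\dots,J$, treat all children $Q$ of the retained cubes of level $j-1$ simultaneously:
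>
> 1. **Read** $n_0$ new samples. Divide $Q^*$ into dyadic cells $I$ of side $2^{-\nu}\ell_Q$. Let $\hat f_I$ be the number of points in $I$ modulo $\mathbb Z^d$, divided by $n_0|I|$.
> 2. **Evaluate** $\hat G_Q=\ell_Q^\beta+\max_I\hat f_I$ and $\hat S_Q=|Q|\hat G_Q$.
> 3. **Update:** if $\hat S_Q>\tau/2$ and $\min_I\hat f_I\le\hat G_Q/2$, retain $Q$ and add $\mathcal P(Q,2\hat S_Q)$ to $\mathcal D$.
>
> **Stop** early if the sum of the patch sizes would exceed $C_3\tau^{-p}$.

The algorithm holds $O(\tau^{-p})$ counters at any time.

## IV. Projected Second-Order Mirror Descent

Given $\mathcal D$, put $\mathbf k(x)=(\kappa(y,x))_{y\in\mathcal D}$. We use the Quasi-Newton update of [1, Algorithm 3], with two additions. The iterates are averaged, and they are projected onto the closed convex set

$$\mathcal W=\{\mathbf w:-B\le\mathbf w^\top\mathbf k(x)\le C_1\text{ for all }x\}.$$

> **Algorithm 2: Projected Quasi-Newton Mirror Descent**
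>
> **Require:** $\mathcal D$, bound $B$, step-size $\eta$, regularizer $\delta$.
>
> **Initialize:** $\mathbf w_1=0$ and $\mathbf A_0=\delta\mathbf I$.
>
> **For** $t=1,\dots,T$, with $z_t=\mathbf w_t^\top\mathbf k$:
>
> 1. **Read** a new sample $\Pi_t$ and form $\mathbf g_t=\int\mathbf k\,e^{z_t}-\sum_{x\in\Pi_t}\mathbf k(x)$.
> 2. **Update** $\mathbf A_t=\mathbf A_{t-1}+\mathbf g_t\mathbf g_t^\top$.
> 3. **Project** $\mathbf w_t-\eta\mathbf A_t^{-1}\mathbf g_t$ onto $\mathcal W$ in the $\mathbf A_t$-norm to obtain $\mathbf w_{t+1}$.
>
> **Return** $\hat f=\exp(T^{-1}\sum_tz_t)$.

Integrals and projections are taken to be exact. The state kept between samples consists of $O(|\mathcal D|^2)$ numbers. Running Algorithm 2 after Algorithm 1 follows the two-stage design of [1, Algorithm 4], with counting in place of matching pursuit.

## V. Convergence Analysis

**Assumption 1.** The intensity belongs to $\mathcal F_\beta$, and $2s\ge\beta$.

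**Assumption 2.** The function $\phi:(0,\infty)\to\mathbb R$ is concave and continuously differentiable, with $\phi'>0$ and $\phi(0+)=-\infty$.

Assumption 1 is the only condition for the upper bounds. Assumption 2 is used for the lower bounds. Its last requirement is the barrier property that keeps mirror descent positive. All three maps in Section II-A satisfy it.

We first record some consequences of Taylor's theorem. On $\{|y-x|\le3r\}$, the Taylor polynomial of $f$ at $x$ is bounded by $CG(x,r)$. Equivalence of norms on polynomials of degree $m$ gives

$$\|f(x+r\,\cdot)\|_{C^\beta([-3,3]^d)}\lesssim G(x,r),\tag{3}$$

and, for $\lambda\ge1$,

$$G(y,\lambda r)\lesssim(\lambda+|x-y|/r)^\beta G(x,r),\qquad S(x,\lambda r)\ge\lambda^dS(x,r).\tag{4}$$

The second inequality in (4) is just monotonicity of $G$ in $r$.

### A. Accuracy and Complexity of the Entropic Map

For $\sigma>0$ let $\mathcal A_\sigma=\{Q:\sigma<S_Q\le2\sigma\}$. Let $\mathcal B_\sigma$ be the set of weakly rough cubes of $\mathcal A_\sigma$ inside $[0,1)^d$. Put $W_Q=G_Q/\ell_Q^\beta\ge1$.

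**Lemma 1.** In either mode, the following hold uniformly in $\sigma$ and $f\in\mathcal F_\beta$.

(a) $\sum_{Q\in\mathcal A_\sigma}\rho_Q(x)^{-d-1}\lesssim1$ for every $x$.

(b) If $\beta\le2$, then $W_Q\lesssim1$ on $\mathcal B_\sigma$. If $\beta>2$, then
$$\sum_{Q\in\mathcal B_\sigma}|Q|\,W_Q^{1/(\beta-2)}\lesssim1.$$

(c) If $\beta\le\beta_\star$, then $|\mathcal B_\sigma|\lesssim\sigma^{-p}$ and $\sum_{Q\in\mathcal B_\sigma}G_Q|Q|\lesssim\sigma^{1-p}$.

**Lemma 2.** Put $\alpha=d+\beta+1$ and suppose $2s\ge\beta$. There is a constant $\Lambda$ with the following property. Let $a$ be supported in $2Q$, with $\|a(x_Q+\ell_Q\,\cdot)\|_{C^\beta}\le1$, and let $h\le\ell_Q$. Then some $z=\sum_{y\in h\mathbb Z^d\cap\Lambda Q}w_y\Phi(\cdot-y)$ satisfies

$$|a-z|\lesssim(h/\ell_Q)^\beta\rho_Q^{-\alpha},\qquad\|\mathbf w\|_1\lesssim|Q|h^{-2s}.$$

The proofs are in Appendices A and B.

**Theorem 1.** Under Assumption 1, suppose $\beta\le\beta_\star$ and $0<\tau\le1/2$. Then $|\mathcal D_\tau|\lesssim\tau^{-p}$, and some $z^\circ\in V_{\mathcal D_\tau}$, with weights $\mathbf w^\circ$, satisfies

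$$D(f\|e^{z^\circ})\lesssim\tau^{1-p},\qquad -C_1\log(1/\tau)\le z^\circ\le C_1,\qquad\|\mathbf w^\circ\|_1\lesssim\tau^{-1-4s/d},\tag{5}$$

where $C_1\ge1$. Consequently, for the entropic map and every $\beta\le 2s$,

$$\mathcal E_M\lesssim M^{-\min\{\beta,\beta_\star\}/d}.$$

*Proof.* **Step 1: decomposing the logarithm.** Choose a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and put $\chi_Q=\chi((\cdot-x_Q)/\ell_Q)$. Set $v_Q=0$ at level zero, $v_Q=\log G_Q$ for other rough cubes, and $v_Q=\log f$ for flat cubes. Define

$$u_j=\sum_{Q\text{ of level }j}\chi_Qv_Q,\qquad a_Q=\chi_Q(u_{j+1}-v_Q)\quad\text{for $Q$ of level }j.$$

Then $u_0=0$, and the $a_Q$ of level $j$ sum to $u_{j+1}-u_j$.

Let $Q'$ have level $j+1$, with $2Q'\cap2Q\ne\emptyset$. Then $Q'^*\subset Q^*$ and $G_{Q'}\le G_Q\lesssim G_{Q'}$. If $Q$ is flat, so is $Q'$. Hence $a_Q=0$ for flat $Q$, and ancestors of rough cubes are rough.

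For a flat cube, $f/G_Q\in[1/4,1]$ on $Q^*$. So (3) shows that, for every cube, $v_Q-\log G_Q$ has bounded $C^\beta$ norm on $Q^*$ after rescaling by $\ell_Q$. Writing $a_Q=\chi_Q\sum_{Q'}\chi_{Q'}(v_{Q'}-v_Q)$, we obtain

$$\|a_Q(x_Q+\ell_Q\,\cdot)\|_{C^\beta}\lesssim1,\qquad u_j(x)=\log G(x,2^{-j})+O(1).\tag{6}$$

**Step 2: truncation.** Put $u=\sum_{S_Q>\tau}a_Q$. Let $r(x)=2^{-j(x)}$ be the largest power of two with $S(x,r(x))\le\tau$, and put $q(x)=G(x,r(x))\ge f(x)$.

If $x\in2Q$, then $S_Q\asymp S(x,\ell_Q)$. By (4), such a cube is included in $u$ when its level is below $j(x)-C$, and omitted when its level is above $j(x)+C$. Thus (6) gives

$$u=\log q+O(1).\tag{7}$$

If $S_Q>\tau$, then $S(x,\rho_Q(x)\ell_Q)\ge S_Q>\tau$, so $r(x)<\rho_Q(x)\ell_Q$. By (4),

$$q\lesssim\rho_Q^\beta G_Q,\qquad\text{and so}\qquad\int_{\mathbb R^d}q\,\rho_Q^{-\alpha}\lesssim G_Q|Q|.\tag{8}$$

Let $U$ be the union of $2Q$ over the rough cubes with $S_Q\le\tau$. At a point $x\notin U$, all omitted terms vanish, and all sufficiently small cubes with $x\in2Q$ are flat. Hence $u=\log f$ off $U$.

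For each cube defining $U$, take its smallest ancestor $P$ with $S_P>\tau$. This ancestor is rough, $2Q\subset2P$, and $S_P\lesssim\tau$ by (4). Then (8) and Lemma 1(c), applied to boundedly many values of $\sigma$, yield

$$\int q\,\mathbf 1_U\lesssim\tau^{1-p}.\tag{9}$$

**Step 3: kernel approximation.** Apply Lemma 2 to each rough $Q$ with $S_Q>\tau$, using the mesh $h(Q,S_Q)$ and treating integer translates identically. The approximants sum to some $z^\circ\in V_{\mathcal D_\tau}$. By (2) and Lemma 1(c),

$$|\mathcal D_\tau|\lesssim\sum_{i\ge0}(2^i\tau)^{-p}2^{3ip/4}\lesssim\tau^{-p}.\tag{10}$$

Write $E=u-z^\circ=\sum_{i\ge0}E_i$, where $E_i$ collects the errors of the rough cubes in $\mathcal A_{2^i\tau}$. Since $p\beta/d=1-p$,

$$|E_i|\lesssim2^{-3i(1-p)/4}\sum_{Q\in\mathcal A_{2^i\tau}\text{ rough}}\rho_Q^{-\alpha}.$$

The last sum is bounded by Lemma 1(a), so $\|E\|_\infty\lesssim1$. Its square is therefore at most a constant times itself. Using periodicity, (8) and Lemma 1(c),

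$$\int qE_i^2\lesssim2^{-3i(1-p)/2}(2^i\tau)^{1-p}=2^{-i(1-p)/2}\tau^{1-p}.$$

Minkowski's inequality gives $\int qE^2\lesssim\tau^{1-p}$.

**Step 4: the risk.** By (7) and the bound on $\|E\|_\infty$, we have $e^{z^\circ}\asymp q\ge f$. Thus $(f-e^{z^\circ})^2e^{-z^\circ}$ is at most $Cq$ on $U$, and at most $CqE^2$ off $U$. Now (1), (9) and Step 3 prove the first bound in (5).

Since $\tau<S(x,2r(x))\lesssim r(x)^d$, we have $\tau^{\beta/d}\lesssim q\le1+L$. This proves the second bound. The cubes used have $\ell_Q\gtrsim\tau^{1/d}$, so they occupy $O(\log(1/\tau))$ levels and have meshes $\gtrsim\tau^{2/d}$. Summing the weight bounds of Lemma 2 proves the third.

For the last assertion, replace $\beta$ by $\min\{\beta,\beta_\star\}$ and take $\tau^{-p}=cM$, using $\mathcal U_\tau$ in the fixed mode. For bounded $M$, take $z=0$. ∎

### B. Lower Bounds for General Mirror Maps

Call $a\in(0,1)$ a *regular level* if

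$$\phi'(t)\le(a/t)^{7/8}\phi'(a)\qquad\text{for all }t\in[a,1].\tag{11}$$

Under Assumption 2, $\int_0^1\phi'=\infty$, so $t^{7/8}\phi'(t)$ is unbounded near zero. Its record values as $t\downarrow0$ give regular levels tending to zero. Call the map *tame* if $t^{7/8}\phi'(t)$ is nonincreasing near zero, in which case every small level is regular. The three maps in Section II-A are tame.

The next lemma, proved in Appendix C, says that an expansion cannot reproduce a quadratic zero away from its centers. Let $B_R$ be the open Euclidean ball of radius $R$.

**Lemma 3.** Under Assumption 2, there are $R\ge2$ and $c_0>0$ with the following property. Let $a\le c_0$ be regular and let $0<h\le c_0$. If $g$ is positive and continuous on $\overline{B_R}$, and $(h^2-\Delta)^s\phi(ag)=0$ in $B_R$, then

$$\int_{B_R}\big(\sqrt{g(y)}-|y_1|\big)^2dy\ge c_0.$$

**Theorem 2.** Under Assumption 2, in either mode,

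$$\mathcal E_M\gtrsim M^{-\min\{\beta,\beta_\star\}/d}$$

for infinitely many $M$, and for all $M$ if the map is tame. The same holds with $H^2$ in place of $D$.

*Proof.* Choose $\mu\in(0,1/4]$ so that

$$f_{k,\xi}(x)=\mu k^{-\beta}\sin^2(\pi k(x_1-\xi))$$

belongs to $\mathcal F_\beta$ for all $\xi$ and all integers $k\ge1$. For $h>0$, put $\omega=\pi kh$ and $a=\mu k^{-\beta}\omega^2$. At any zero $x_0$,

$$\sqrt{f_{k,\xi}(x_0+hy)/a}=|\sin\omega y_1|/\omega.$$

Fix $\omega_0\le\pi/(2R)$ such that, for $\omega\le\omega_0$, this function is within $\sqrt{c_0}/2$ of $|y_1|$ in $L^2(B_R)$.

Suppose that $\omega\le\omega_0$, that $a,h\le c_0$, and that $a$ is regular. Let $\phi(g)\in V_{\mathcal D}$. If the ball $x_0+hB_R$ contains no center, then $(1-\Delta)^s\phi(g)=0$ there. Lemma 3 applies to $g(x_0+h\,\cdot)/a$, so this ball contributes at least $c_0ah^d/4$ to $H^2(f_{k,\xi},g)$.

Put $b=\lfloor1/(2Rh)\rfloor$. The zero set consists of $k$ hyperplanes and carries $kb^{d-1}$ disjoint balls of radius $Rh$. If at most half of them contain a center, then

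$$H^2(f_{k,\xi},g)\gtrsim kha\asymp k^{3-\beta}h^3.\tag{12}$$

Given a small regular level $a$, we make three choices.

*(i) Either mode.* Take $k=\lfloor(\mu\omega_0^2/a)^{1/\beta}\rfloor$ and determine $h$ from $a$. Then $\omega\le\omega_0$ and $h\asymp1/k\asymp a^{1/\beta}$. For $M=\lfloor kb^{d-1}/2\rfloor\asymp h^{-d}$, inequality (12) holds for every dictionary of size at most $M$. It gives $h^\beta\asymp M^{-\beta/d}$.

*(ii) Learned mode, $d\ge2$.* Take $k=1$, so $h\asymp\sqrt a$. For $M=\lfloor b^{d-1}/2\rfloor$, inequality (12) gives $h^3\asymp M^{-3/(d-1)}$.

*(iii) Fixed mode.* Take $k=1$ and $M=\lfloor b^d/2\rfloor$. Among $b$ disjoint slabs $\{|x_1-\xi|<Rh\}$, one contains at most $b^{d-1}/2$ centers. For that $\xi$, inequality (12) gives $h^3\asymp M^{-3/d}$.

Letting $a\to0$ along regular levels proves the first claim. For tame maps $a$ ranges over a whole interval, and monotonicity in $M$ gives the bound for all $M$. ∎

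Theorems 1 and 2 determine both tradeoffs for the entropic map up to constants. They also show that no map satisfying Assumption 2 has a better rate.

**Remark 1.** The saturation comes from the mirror map. Apply Lemma 2 at level zero to $f+Ch^\beta$, with $C$ large and $h$ small. This gives a plain grid expansion $g$ with $f<g\le f+2Ch^\beta$, and hence $D(f\|g)\le\int(g-f)\lesssim M^{-\beta/d}$ for every $\beta\le2s$. Above $\beta_\star$, enforcing positivity through a mirror map therefore costs polynomially more centers than imposing it as a constraint.

### C. Convergence in Mean of Algorithms 1 and 2

**Lemma 4.** In the learned mode, let $\beta\le\beta_\star$. There are constants $\nu,C_0,C_3$ such that the following holds for $n\ge3$ and $C_0(\log n)^2/n\le\tau\le1/2$. With probability at least $1-n^{-2}$, the output of Algorithm 1 contains $\mathcal D_\tau$.

The proof is in Appendix D.

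**Theorem 3.** Under Assumption 1, let $\beta\le\beta_\star$, $n\ge3$ and $C_0(\log n)^2/n\le\tau\le1/2$. In the fixed mode take $\mathcal D=\mathcal U_\tau$. In the learned mode obtain $\mathcal D$ from Algorithm 1. Run Algorithm 2 on the last $T=\lceil n/2\rceil$ samples, with

$$B=C_1\log n,\qquad\eta=C_2B,\qquad\delta=n^{-2-8s/d},$$

where $C_2$ is a sufficiently large constant. Then $|\mathcal D|\lesssim\tau^{-p}$ always, and

$$\mathbb E\,D(f\|\hat f)\lesssim\tau^{1-p}.$$

*Proof.* The bound on $M=|\mathcal D|$ holds by construction. The constraint $\mathcal W$ gives $D(f\|\hat f)\lesssim\log n$ on every outcome, so the failure event of Lemma 4 is negligible. Condition on a dictionary containing $\mathcal D_\tau$. By (5), $\mathbf w^\circ\in\mathcal W$ and $\delta\|\mathbf w^\circ\|_2^2\lesssim1$.

Put $X_t=\mathbf g_t^\top(\mathbf w_t-\mathbf w^\circ)$. Since projection is nonexpansive,

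$$\|\mathbf w_{t+1}-\mathbf w^\circ\|^2_{\mathbf A_t}\le\|\mathbf w_t-\mathbf w^\circ\|^2_{\mathbf A_{t-1}}+X_t^2-2\eta X_t+\eta^2\mathbf g_t^\top\mathbf A_t^{-1}\mathbf g_t.$$

Also $\mathbf g_t^\top\mathbf A_t^{-1}\mathbf g_t=1-\det\mathbf A_{t-1}/\det\mathbf A_t\le\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. Summing gives

$$\sum_{t\le T}(2\eta X_t-X_t^2)\le\delta\|\mathbf w^\circ\|_2^2+\eta^2\log\det(\mathbf A_T/\delta).\tag{13}$$

The kernel is bounded and $z_t\le C_1$, so $\mathbb E\|\mathbf g_t\|_2^2\lesssim M$. The arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathbb E\log\det(\mathbf A_T/\delta)\le M\log(1+CT/\delta)\lesssim M\log n.$$

It remains to control $X_t^2$. Write $D_t=D(f\|e^{z_t})$, $D^\circ=D(f\|e^{z^\circ})$ and $v=z_t-z^\circ$. Given the past, $X_t$ has mean $\bar X_t=\int(e^{z_t}-f)v$ and variance $\int fv^2$. Convexity gives $\bar X_t\ge D_t-D^\circ$, so

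$$\max\{|\bar X_t|,\ D_t+D^\circ\}\le\bar X_t+2D^\circ.\tag{14}$$

Since $|v|\le2B$, we have $\bar X_t^2\lesssim B|\bar X_t|$.

For the variance, use the elementary inequality $y^2\le(2+b)(e^y-1-y)$, valid for $b\ge0$ and $y\ge-b$. On $\{f>0\}$, apply it to $y=z_t-\log f$ and to $y=z^\circ-\log f$, with $b=B+\log(1+L)$. This yields $\int fv^2\lesssim B(D_t+D^\circ)$. Only an upper bound on $f$ was needed.

By (14), for large enough $C_2$,

$$\mathbb E[X_t^2\mid\text{past}]\le\eta(\bar X_t+2D^\circ).$$

Insert this into (13), and use $D_t\le\bar X_t+D^\circ$ and convexity:

$$\mathbb E\,D(f\|\hat f)\le\frac1T\sum_t\mathbb ED_t\le3D^\circ+C\frac{M(\log n)^2}{n}\lesssim\tau^{1-p}.\qquad∎$$

**Corollary 4.** Under Assumption 1, put $\gamma=\min\{\beta,\beta_\star\}$. For every $M$ with $C\le M\le c(n/\log^2n)^{d/(\gamma+d)}$, the one-pass estimator can be tuned to have model order at most $M$ and risk $O(M^{-\gamma/d})$. This is optimal up to constants among estimators of that mode and model order with a tame mirror map.

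If $\beta\le\beta_\star$, the largest such $M$ gives risk $O((\log^2n/n)^{\beta/(\beta+d)})$. Every estimator, of any form, has worst-case risk at least $cn^{-\beta/(\beta+d)}$.

*Proof.* Apply Theorem 3 with smoothness $\gamma$. Optimality follows from Theorem 2, whose bound holds for every possible output.

The minimax bound is the usual hypercube argument (cf. [8]). Divide the torus into cells of side $h=1/\lceil n^{1/(\beta+d)}\rceil$. In each cell independently, with probability one half, place a smooth bump of height $ch^\beta$; otherwise put $f=0$ there. An occupied cell receives no point in $n$ rounds with probability at least $c$, and is then indistinguishable from an empty one. For any estimate, the squared Hellinger losses on that cell under the two alternatives sum to at least $ch^{\beta+d}$. Summing over cells gives Bayes risk $\gtrsim h^\beta$. ∎

For instance, take $d=2$ and $\beta=6$. Up to logarithms, the learned dictionary reaches the minimax risk $n^{-3/4}$ with $n^{1/4}$ centers, while every fixed dictionary needs $n^{1/2}$.

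Theorem 3 also holds when each round delivers one point from a density $f$, as in the experiments of [1]. The conditional variance of $X_t$ is then at most $\int fv^2$, and binomial counts obey the Bernstein bound used in Appendix D.

## VI. Conclusion

Representing a nonnegative function through a mirror map is efficient up to smoothness $3$ with a fixed dictionary, and up to $3d/(d-1)$ with a learned one. Beyond these thresholds the rate saturates, and a change of barrier map does not help. A one-pass Quasi-Newton method attains both tradeoffs.

Our results are for the torus, and the algorithms use $\beta$ and $L$. We have not analyzed the first-order iteration or the matching pursuit rule of [1], although Theorem 2 limits both when they use Matérn kernels. Open questions include removing the logarithm in Corollary 4 and deciding whether anisotropic kernels raise the second threshold.

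## Appendix A: Proof of Lemma 1

**(a)** Fix $x$ and $\lambda\ge1$. If $Q\in\mathcal A_\sigma$ and $\rho_Q(x)\le\lambda$, then (4) gives $\lambda^{-\beta}\sigma\lesssim S(x,\ell_Q)\lesssim\lambda^\beta\sigma$. By the second part of (4), only $O(\log2\lambda)$ levels qualify. Each contributes $O(\lambda^d)$ cubes. Summing over dyadic $\lambda$ proves (a). In particular,

$$\sum_{Q\in\mathcal B_\sigma}|Q|\lesssim1.\tag{15}$$

**(b)** Let $W_0>1+L$ be a large constant. Cubes with $W_Q\le W_0$, including those of level zero, are covered by (15). Let $Q$ be weakly rough with $W_Q>W_0$, and write $\ell=\ell_Q$ and $G=G_Q$. For $W_0\ge20$, the oscillation of $f$ on $Q^*$ is at least $G/4-\ell^\beta\ge G/5$.

*Every point of $Q$ lies in a valley.* For $y\in Q$, let $P_y$ be the Taylor polynomial of degree $m$ of $f(y+\ell\,\cdot)$. Then

$$|f(y+\ell\xi)-P_y(\xi)|\le C|\xi|^\beta G/W_0.\tag{16}$$

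For large $W_0$, the oscillation of $P_y$ on $[-4,4]^d$ is at least $G/10$. This is impossible if $m=0$. Otherwise, polynomials of degree $m$ are determined by their values on $\{0,\dots,m\}^d$. So some nonzero $v$ in this set satisfies $|P_y(v)-P_y(0)|\ge cG$. Let $Q_v$ be the set of $y\in Q$ for which a given $v$ does so.

Take $y\in Q_v$. The polynomial $P_y(tv)-P_y(0)$ in $t$ has a coefficient of positive degree and size $\gtrsim G$. For $K\ge1$, its maximum modulus on each of $[-K,0]$ and $[0,K]$ is therefore at least $c'KG$. Fix $K$ with $c'K\ge4$. Then take $W_0$ so large that (16) is at most $G$ for $\xi=tv$, $|t|\le K$. We find $-K\le t_-<0<t_+\le K$ with $|f(y+\ell t_\pm v)-f(y)|\ge3G$. Since $f\ge0$ and $f(y)\le G$, both differences are positive:

$$f(y+\ell t_\pm v)\ge f(y)+3G.\tag{17}$$

If $m=1$, the linear function $P_y(tv)-P_y(0)$ would be positive at both $t_-$ and $t_+$. This is impossible, which proves (b) for $\beta\le2$.

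Now let $\beta>2$. By (17), $t\mapsto f(y+tv)$ has a critical point in $[-K\ell,K\ell]$. Its second derivative is $\gtrsim G/\ell^2$ somewhere in that interval.

*Deep valleys are far apart.* Fix $v$, and let

$$\Theta=\sum_QW_Q^{1/(\beta-2)}\mathbf 1_{Q_v},$$

summed over the weakly rough $Q\in\mathcal A_\sigma$ with $W_Q>W_0$. This function is periodic, and there are finitely many $v$. By Fubini's theorem it suffices to prove $\int_0^1\Theta(x+tv)\,dt\lesssim1$ for every $x$.

The function $F(t)=f(x+tv)$ has period one. Choose a periodic set of its critical points, $\dots<t_i<t_{i+1}<\dots$, finite in each period, such that every critical point is within $\min_{Q\in\mathcal A_\sigma}\ell_Q$ of the set. Put $r_i=t_{i+m}-t_i$. The $r_i$ in one period sum to $m$.

By Rolle's theorem, each of $F',\dots,F^{(m)}$ vanishes somewhere in $[t_i,t_{i+m}]$. Starting from the Hölder bound on $F^{(m)}$ and integrating from these zeros gives

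$$|F''(t)|\lesssim(r_i+|t-t_i|)^{\beta-2}.$$

Suppose $x+tv\in Q_v$. Then $|t-t_i|\le(K+1)\ell_Q$ for some $i$, and $G_Q/\ell_Q^2\lesssim(r_i+\ell_Q)^{\beta-2}$. Thus $W_Q^{1/(\beta-2)}\le C(1+r_i/\ell_Q)$, with $C$ independent of $W_0$. After enlarging $W_0$,

$$W_Q^{1/(\beta-2)}\lesssim r_i/\ell_Q.$$

Each pair $(i,Q)$ therefore contributes $O(r_i)$ to the integral. Such a pair has $\rho_Q(x+t_iv)\lesssim1$, so by (a) each $i$ is paired with $O(1)$ cubes. The integral over one period is $\lesssim\sum_ir_i=m$.

**(c)** In the fixed mode, $|Q|=S_Q^p$, so (15) bounds $|\mathcal B_\sigma|$. Also $G_Q|Q|=S_Q^{1-p}W_Q|Q|$. For $\beta\le3$, part (b) and (15) give $\sum W_Q|Q|\lesssim1$.

In the learned mode, $S_Q^p=|Q|W_Q^p$. For $\beta>2$, the condition $p\le1/(\beta-2)$ is exactly $\beta\le3d/(d-1)$. Hence $\sum_{\mathcal B_\sigma}S_Q^p\lesssim1$ by (b) and (15). Both claims follow, because $G_Q|Q|=S_Q\asymp\sigma$. ∎

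## Appendix B: Proof of Lemma 2

We follow the scheme of [16]. Write $\ell=\ell_Q$. Take $\varphi\in C_c^\infty((-1,1)^d)$ with integral one and vanishing moments of orders $1,\dots,m$. Put $a_h=a*h^{-d}\varphi(\cdot/h)$ and $b=(1-\Delta)^sa_h$. Both are supported in $4Q$, and $a_h=\Phi*b$. Taylor's theorem, $h\le\ell\le1$ and $2s\ge\beta$ give

$$\|a-a_h\|_\infty\lesssim(h/\ell)^\beta,\qquad\|b\|_\infty\lesssim h^{-2s}(h/\ell)^\beta.$$

Put $\alpha'=\alpha+d$ and fix an integer $N>\alpha'+2s$. Tensor-product Lagrange interpolation provides bounded measurable coefficients $\lambda_y(\zeta)$, for $y\in h\mathbb Z^d$, which vanish unless $|y-\zeta|\le Nh$. They satisfy $\sum_y\lambda_y(\zeta)P(y)=P(\zeta)$ for polynomials of degree below $N$. We claim that

$$\Big|\Phi(x-\zeta)-\sum_y\lambda_y(\zeta)\Phi(x-y)\Big|\lesssim h^{2s-d}\Omega,\qquad\Omega=(1+|x-\zeta|/h)^{-\alpha'}.\tag{18}$$

A smooth dyadic partition in frequency gives $\Phi=\sum_{i\ge0}\Phi_i$, with

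$$|\nabla^k\Phi_i(x)|\lesssim2^{i(d-2s+k)}(1+2^i|x|)^{-\alpha'},\qquad k\le N.$$

If $2^ih>1$, the contribution of $\Phi_i$ to (18) is $\lesssim2^{i(d-2s)}\Omega$. If $2^ih\le1$, Taylor expansion to order $N$ bounds it by $C2^{i(d-2s)}(2^ih)^{N-\alpha'}\Omega$. Both series sum to $O(h^{2s-d}\Omega)$, which proves (18).

Set $w_y=\int_{\mathbb R^d}\lambda_y(\zeta)b(\zeta)\,d\zeta$ and $\Lambda=2N+5$. The weight bound is immediate, and

$$|a_h(x)-z(x)|\lesssim(h/\ell)^\beta\int_{4Q}h^{-d}\Omega\,d\zeta\lesssim(h/\ell)^\beta\rho_Q(x)^{-\alpha}.\qquad∎$$

## Appendix C: Proof of Lemma 3

We use two standard facts. Solutions of $\Delta(h^2-\Delta)^sZ=0$, with $0\le h\le1$, that are bounded in $L^1(B_R)$ are precompact in $C^\infty_{\rm loc}(B_R)$. Solutions of $\Delta^{s+1}Z=0$ are real analytic.

Fix a large $R$, and suppose that no $c_0$ works. Then there are regular levels $a_k\to0$, numbers $h_k\to0$ and admissible functions $g_k$ with $\sqrt{g_k}\to|y_1|$ in $L^2(B_R)$ and almost everywhere. Put

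$$\phi_k(t)=\frac{\phi(a_kt)-\phi(a_k)}{a_k\phi'(a_k)},\qquad Z_k=\phi_k(g_k).$$

Then $\Delta(h_k^2-\Delta)^sZ_k=0$. Concavity and (11) give

$$\phi_k(t)\le t-1\quad(t>0),\qquad0\le\phi_k(t)\le8t^{1/8}\quad(1\le t\le1/a_k).\tag{19}$$

In particular, the positive parts of $Z_k$ are bounded in $L^1(B_R)$.

*The norms $N_k=\|Z_k\|_{L^1(B_R)}$ are bounded.* Otherwise, along a subsequence, $N_k\to\infty$ and $Y_k=Z_k/N_k$ converges in $C^\infty_{\rm loc}$ to an analytic function. By (19) the limit vanishes where $|y_1|>1$, so it vanishes identically.

The spherical means of $Y_k$ solve the radial form of the equation. This is a linear ordinary differential equation whose coefficients are uniformly bounded on $[R/2,R)$, and its Cauchy data at $R/2$ tend to zero. The means therefore tend to zero uniformly on $[0,R)$, so $\int_{B_R}Y_k\to0$. But $\int_{B_R}Y_k=2\int_{B_R}(Y_k)_+-1\to-1$, a contradiction.

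*The limit cannot exist.* Along a subsequence, $Z_k\to Z$ locally uniformly, with $\Delta^{s+1}Z=0$. Each $\phi_k$ is increasing, so $Z(y)\le Z(y')$ for almost all pairs with $|y_1|<|y_1'|$. By continuity, $Z$ depends only on $y_1$. Hence $Z=P(y_1)$ for a polynomial $P$ of degree at most $2s+1$.

By (19), $P(0)\le-1$ and $0\le P\le8R^{1/4}$ on $[1,R]$. Equivalence of norms, applied to $P(R\,\cdot)$ on $[1/2,1]$, gives $|P'|\le C_sR^{-3/4}$ on $[0,R]$. Thus $1\le P(1)-P(0)\le C_sR^{-3/4}$, which is false for large $R$. ∎

## Appendix D: Proof of Lemma 4

By (3), we can fix $\nu\ge1$ so that $f$ oscillates by at most $G_Q/100$ on each cell $I\subset Q^*$. Let $f_I$ be the mean of $f$ on $I$. Define $\hat f_I$ in phase $j$ for every cell of side $2^{-\nu-j}$, whether or not the algorithm counts it. Bernstein's inequality for Poisson variables gives

$$\mathbb P\Big(|\hat f_I-f_I|>\frac{f_I+2^{jd}\tau}{100}\Big)\le2\exp(-cn_0\tau).$$

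There are $O(n^d)$ cells, and $n_0\tau\gtrsim C_0\log n$. For large $C_0$, none of these events occurs, with probability at least $1-n^{-2}$. Assume this. Then $\hat G_Q$ and $\min_I\hat f_I$ differ from $G_Q$ and $\min_{Q^*}f$, respectively, by at most

$$e_Q=(2G_Q+\tau/|Q|)/100.$$

If $S_Q<\tau/4$, then $\hat S_Q<\tau/2$, so $Q$ is not retained. If $S_Q\ge\tau/4$, then $e_Q\le0.06\,G_Q$. A retained cube of positive level therefore has $\min_{Q^*}f\le0.59\,G_Q$ and $2\hat S_Q\le3S_Q$. In particular, it is weakly rough. The computation (10), started at $i=-3$, bounds the sum of the patch sizes by $C\tau^{-p}$. For large $C_3$, the algorithm does not stop early.

Finally, let $Q$ be rough, of positive level, with $S_Q>\tau$. Its level is at most $J$, because $\ell_Q^d>\tau/(1+L)\ge1/n$. It passes both tests, since $\hat S_Q\ge0.94\,S_Q$ and $\min_I\hat f_I\le0.31\,G_Q\le\hat G_Q/2$. Its ancestors are also rough and have size above $\tau$. By induction, $Q$ is examined and retained. Since $2\hat S_Q\ge S_Q$, its patch contains $\mathcal P(Q,S_Q)$. The same holds at level zero, where $S_Q\le1+L$. ∎

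## Appendix E: Extensions to Other Dictionaries and to Supervised Learning

The experiments in [1] use Gaussian kernels on a grid. The barrier at smoothness three holds there too.

**Theorem 5.** Let $N\ge2$.

(i) Let $V$ be the space of trigonometric polynomials of degree at most $N$ in each variable. Alternatively, let $V$ be spanned by periodized Gaussians centered on $N^{-1}\mathbb Z^d$, with standard deviation $b\ge C\sqrt{\log N}/N$. Then

$$\sup_{f\in\mathcal F_\beta}\inf_{z\in V}D(f\|e^z)\lesssim N^{-\min\{\beta,3\}}.$$

(ii) Let $V$ be any linear space of continuous functions whose restriction to each line parallel to the first axis has dimension at most $N$. Under Assumption 2,

$$\sup_\xi\inf_{\phi(g)\in V}H^2(f_{1,\xi},g)\gtrsim N^{-3}$$

for infinitely many $N$, and for all $N$ if the map is tame. The constant and the values of $N$ do not depend on $V$.

*Proof of (i).* We may assume that $\beta\le3$ and $N$ is large. Let $\hat\varphi$ be smooth, even, compactly supported and equal to one near zero. Then $a*h^{-d}\varphi(\cdot/h)$ satisfies the error bound of Lemma 2, by Taylor's theorem on $4Q$ and the decay of $\varphi$ elsewhere. Use it in the fixed-mode proof of Theorem 1, with $\tau^{1/(\beta+d)}=C/N$. This gives a trigonometric polynomial $z^\circ$ of degree at most $N/4$ with the required risk, and $-C\log N\le z^\circ\le C$.

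Write $e_k(x)=e^{2\pi\mathrm ik\cdot x}$. For $|k|\le N/4$, the complex span of the Gaussians contains

$$\sum_{l\in\mathbb Z^d}e^{-2\pi^2b^2(\|k+Nl\|_2^2-\|k\|_2^2)}e_{k+Nl}.$$

Since $\|k+Nl\|_2^2-\|k\|_2^2\ge N^2\|l\|_2^2/2$, this is uniformly within $O(N^{-d-4})$ of $e_k$. Substituting these functions and taking real parts changes $z^\circ$, and hence its risk, by $O(N^{-3})$.

*Proof of (ii).* Take a small regular level $a$. Put $K=\lceil10\sqrt{\mu/a}\rceil$, $h=1/K$ and $\lambda=\sqrt\mu\,h$, so that $100\lambda^2\le a\le400\lambda^2$. Suppose that for each $i\in\mathbb Z/K$ there is $g_i$ with $\phi(g_i)\in V$ and $H^2(f_{1,ih},g_i)\le\mu h^3/200$. It suffices to deduce that $N\gtrsim K$.

Average over $t\in[0,h]$ and $x'\in\mathbb T^{d-1}$. We find points $x^{(j)}=(t+jh,x')$ such that, for at least $K/2$ indices $i$, the values $y_{ij}=\sqrt{g_i(x^{(j)})}$ satisfy

$$\sum_j\Big(y_{ij}-\sqrt\mu\,|\sin\pi(t+(j-i)h)|\Big)^2\le\lambda^2/100.$$

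Fix such an $i$, and put $Y_{ij}=\phi(y_{i,j+1}^2)-\phi(y_{ij}^2)$. We have $y_{ii}\le3.3\lambda$ and $3.9\lambda\le y_{i,i+2}\le10\lambda$. By concavity,

$$Y_{ii}+Y_{i,i+1}\ge4\lambda^2\phi'(a)\gtrsim a\phi'(a).$$

If $j$ has circular distance $r\ge20$ from $i$, then $y_{ij}^2$ and $y_{i,j+1}^2$ lie in $[r^2\lambda^2,1]\subset[a,1]$ and differ by $O(r\lambda^2)$. By (11), $|Y_{ij}|\lesssim a\phi'(a)r^{-3/4}$, which is square summable in $r$. So a fixed fraction of the squared norm of the row $(Y_{ij})_j$ lies within distance $20$ of $i$.

All rows belong to one subspace of dimension at most $N$. Let $\mathbf P$ be the orthogonal projection onto it. A unit vector $u$ in the subspace has $u_j^2\le\mathbf P_{jj}$. Hence $\sum_{|j-i|<20}\mathbf P_{jj}\gtrsim1$ for at least $K/2$ indices $i$, and $N\ge\operatorname{tr}\mathbf P\gtrsim K$. ∎

**Maximum entropy.** For trigonometric polynomials, the minimizer of $D(f\|e^z)$ is the maximum entropy function that shares the Fourier coefficients of $f$ up to degree $N$ [4], [19]. Its worst-case error over $\mathcal F_\beta$ has exact order $N^{-\min\{\beta,3\}}$. Theorem 5 gives the upper bound and the lower bound $N^{-3}$. The lower bound $N^{-\beta}$ comes from $f_{N+1,0}$, whose minimizer is constant.

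**Kernel logistic regression.** Let $f_1,\dots,f_K\in\mathcal F_\beta$ be class probabilities, and let the covariates have a bounded density. Since $\log y\le y-1$, the excess softmax risk of scores $z_1,\dots,z_K$ is at most a constant times $\sum_iD(f_i\|e^{z_i})$. The approximation bounds of Theorems 1 and 5(i) therefore apply class by class, even when the probabilities reach zero or one.

## References

[1] A. Chakraborty, K. Rajawat, and A. Koppel, "Sparse representations of positive functions via first and second-order pseudo-mirror descent," arXiv:2011.07142.

[2] Y. Yang, H. Wang, N. Kiyavash, and N. He, "Learning positive functions with pseudo mirror descent," *NeurIPS*, 2019.

[3] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *J. Mach. Learn. Res.*, 2019.

[4] A. R. Barron and C.-H. Sheu, "Approximation of density functions by sequences of exponential families," *Ann. Statist.*, 1991.

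[5] C. J. Stone, "Large-sample inference for log-spline models," *Ann. Statist.*, 1990.

[6] B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen, and R. Kumar, "Density estimation in infinite dimensional exponential families," *J. Mach. Learn. Res.*, 2017.

[7] E. Dolera, S. Favaro, and M. Giordano, "Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families," arXiv:2608.11130.

[8] L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probab. Theory Related Fields*, 1986.

[9] T. Bos and J. Schmidt-Hieber, "Convergence rates of deep ReLU networks for multiclass classification," *Electron. J. Stat.*, 2022.

[10] A. Yara and Y. Terada, "Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning," arXiv:2611.03552.

[11] U. Marteau-Ferey, F. Bach, and A. Rudi, "Non-parametric models for non-negative functions," *NeurIPS*, 2020.

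[12] K. Ray and J. Schmidt-Hieber, "A regularity class for the roots of nonnegative functions," *Ann. Mat. Pura Appl.*, 2017.

[13] P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[14] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proc. Natl. Acad. Sci. USA*, 1978.

[15] M. Ghisi and M. Gobbino, "Higher order Glaeser inequalities and optimal regularity of roots of real functions," *Ann. Sc. Norm. Super. Pisa*, 2013.

[16] R. DeVore and A. Ron, "Approximation using scattered shifts of a multivariate function," *Trans. Amer. Math. Soc.*, 2010; arXiv:0802.2517.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.

[18] O. Wintenberger, "Stochastic online convex optimization. Application to probabilistic time series forecasting," arXiv:2102.00729.

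[19] J. M. Borwein and A. S. Lewis, "Convergence of best entropy estimates," *SIAM J. Optim.*, 1991.
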